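# Exact Error Floors and Critical Radii for Adaptive Switching between SAM and ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) can be made cheaper by using it in only a fraction $\zeta$ of the iterations and taking empirical risk minimization (ERM) steps otherwise. Jiang et al. (2023) stated an $O(T^{-1/2})$ stationarity bound for all such switching policies at the perturbation radius $\rho=T^{-1/4}$. We determine the worst-case behavior of these policies at every radius, and we allow the switch to depend on the current mini-batch. For three classes of policies, we prove finite-time bounds whose limiting error and admissible radius are exact, constants included. The limiting error can be of order $\zeta\rho^2$ if the policy inspects the batch. It is of order $\zeta^2\rho^2$ for evenly spread policies that do not, and no policy has a smaller order. For the moving-average policy AE-SAM, we find the critical radius in closed form. With forgetting rate $0.9$ and threshold $2$, it is about $4.85$ times that of SAM.

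## 1 Introduction

SAM (Foret et al., 2021) evaluates the gradient at a perturbed copy of the weights, which costs a second backward pass. Several methods pay this cost only occasionally. SS-SAM (Zhao et al., 2022) tosses a coin, and LookSAM (Liu et al., 2022) follows a periodic schedule. AE-SAM (Jiang et al., 2023) takes a SAM step when the current gradient norm is large relative to its recent history.

Theorem 3.3 of Jiang et al. (2023) concerns any mixture of SAM and ERM steps. Consider a $\beta$-smooth loss with initial gap $\Delta$, gradient variance $\sigma^2$ and batch size $b$. For stepsize $\eta=1/(4\beta\sqrt T)$ and radius $\rho=T^{-1/4}$, the theorem gives

$$
\min_{t<T}\mathbb E\|\nabla\mathcal L(\mathbf w_t)\|^2\le\frac{32\beta\Delta+(1+\zeta+5\beta^2\zeta)\sigma^2/b}{(7-6\zeta)\sqrt T}.\tag{1}
$$

This bound uses a vanishing radius and does not distinguish policies with the same $\zeta$. Its proof also moves the switching indicator outside an expectation. That step is not valid for AE-SAM, whose decision depends on the batch.

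In this paper, we show that the timing of the SAM steps determines how large the radius can be. Their dependence on the batch determines how much error remains.

We make four contributions. (i) We prove a bound for all policies with $\beta\rho<1$, and for evenly spread policies with $\beta\rho<1/\zeta$ (Theorem 3.4). Its limiting errors and radius ranges are exact (Theorem 4.1). (ii) We analyze the unmodified AE-SAM rule and determine its critical radius (Theorems 3.6 and 4.2). (iii) We prove a lower bound that holds for all policies at once. For $\beta\rho\le1/2$, random and periodic switching match all three of its terms (Theorem 4.3). (iv) We show that (1) needs a stronger smoothness hypothesis than the stated one, and that its constant fails for batch-dependent policies (Section 4.4). Its rate is recovered in Corollary 3.5.

**Notations.** Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max\{x,0\}$. Throughout,

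$$
a=\beta\rho>0,\qquad h=\eta\beta,\qquad s^2=\sigma^2/b,\qquad G_t=\|\nabla\mathcal L(\mathbf w_t)\|,\qquad M_T=\frac1T\sum_{t=0}^{T-1}\mathbb EG_t^2 .
$$

An upper bound on $M_T$ also bounds the left side of (1).

## 2 Related Work

Let $\mathcal D$ be a finite, possibly weighted, training set with sample losses $\ell_i$. Let $\mathcal L=\mathbb E_i\ell_i$ and $\Delta=\mathcal L(\mathbf w_0)-\inf\mathcal L<\infty$. Each batch $\mathcal B_t$ consists of $b$ fresh independent draws, and its mean loss is $\mathcal L(\mathcal B_t;\cdot)$. We study the unnormalized update analyzed by Jiang et al. (2023):

$$
\mathbf g_t=\nabla\mathcal L(\mathcal B_t;\mathbf w_t),\qquad
\mathbf w_{t+1}=\mathbf w_t-\eta\nabla\mathcal L(\mathcal B_t;\mathbf w_t+\xi_t\rho\,\mathbf g_t).\tag{2}
$$

Here $\xi_t=1$ marks a SAM step and $\xi_t=0$ an ERM step.

**Convergence of SAM.** For $\xi_t\equiv1$, Andriushchenko and Flammarion (2022) prove the rate $T^{-1/2}$ at a radius of order $T^{-1/4}$. Oikonomou and Loizou (2025) weaken the noise assumption. Their nonconvex bound needs $\beta\rho\le1/4$ and has a residual linear in $\rho$. With exact gradients, Adly and Le (2026) prove convergence for $\beta\rho<1$. Si and Yun (2023) show that normalized SAM has an unavoidable error floor. Our one-dimensional examples follow their idea of creating a non-stationary attractor.

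**Switching Policies.** Zhao et al. (2022) analyze independent Bernoulli switching with exact gradients, under the condition $\sqrt\zeta\,\beta\rho\le1$. The closest result for general policies is (1). We know of no earlier lower bound for switching policies.

**Biased Gradients.** Ajalloeian and Stich (2020) obtain the floor $\varphi^2/(1-m)$ for SGD whose squared bias is at most $m\|\nabla\mathcal L\|^2+\varphi^2$ at every step, with $m<1$. Our descent argument follows theirs. When the conditional probability of SAM never exceeds $\zeta$, our upper bounds on the floor also follow from their result once the bias is estimated. A stepwise hypothesis does not capture periodic switching or AE-SAM, where that probability can be one. Their tightness example is an abstract oracle rather than an update of the form (2).

The shift of order $\sqrt\zeta$ caused by altering a selected $\zeta$-fraction of samples is familiar from robust mean estimation (Steinhardt et al., 2018).

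## 3 Method

We first classify switching policies (Section 3.1). We then derive a deterministic property of AE-SAM (Section 3.2) and state the upper bounds (Section 3.3).

### 3.1 Switching Policies

Let $\mathcal F_t$ be the history before $\mathcal B_t$ is drawn, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A policy may compute $\xi_t$ from $\mathcal F_t$, $\mathcal B_t$ and its own randomness. Put $p_t=\mathbb E_t\xi_t$.

**Definition 3.1.** Let $\zeta\in(0,1]$ and $W\ge0$. A policy is

- *$\zeta$-budgeted* if $\mathbb E\sum_{t<T}\xi_t\le\zeta T$;
- *$(\zeta,W)$-paced* if, for one of the sequences $q=\xi$ or $q=p$, almost surely $\sum_{t\in I}q_t\le\zeta|I|+W$ on every interval $I$ of iterations;
- *blind* if $\xi_t$ and $\mathcal B_t$ are conditionally independent given $\mathcal F_t$.

Every policy is budgeted by its own expected SAM fraction. Pacing is the burstiness constraint of Cruz (1991). SS-SAM is blind and $(\zeta,0)$-paced. Taking a SAM step once every $k$ iterations is blind and $(1/k,1)$-paced.

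### 3.2 The Adaptive Policy

AE-SAM has a forgetting rate $\delta\in(0,1)$ and thresholds $c_t$. With $x_t=\|\mathbf g_t\|^2$, $\mu_{-1}=0$ and $v_{-1}=e^{-10}$, it computes

$$
\mu_t=\delta\mu_{t-1}+(1-\delta)x_t,\quad r_t=x_t-\mu_t,\quad v_t=\delta v_{t-1}+(1-\delta)r_t^2,\quad \xi_t=\mathbb I\{r_t\ge c_t\sqrt{v_t}\}.\tag{3}
$$

A threshold of at least $(1-\delta)^{-1/2}$ never triggers SAM. For $0<c<(1-\delta)^{-1/2}$, define

$$
\kappa=\log\frac1{1-(1-\delta)c^2},\qquad \zeta_c=\min\Big\{1,\frac{\log(1/\delta)}{\kappa}\Big\}.
$$

Thus $\zeta_c<1$ exactly when $c>1$.

Suppose that $c_t\ge c>1$. Every step has $v_t\ge\delta v_{t-1}$, and a SAM step has $v_t\ge\delta v_{t-1}+(1-\delta)c^2v_t$. Hence, on every trajectory,

$$
v_t\ge e^{\kappa(\xi_t-\zeta_c)}v_{t-1}.\tag{4}
$$

So SAM can be used at a rate above $\zeta_c$ only while $v_t$ grows exponentially. This falls short of pacing, because $v_t$ may first become exponentially small and then allow a long run of SAM steps. Such runs are the main difficulty in Theorem 3.6.

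### 3.3 Convergence Analysis

**Assumption 3.2 (Smoothness).** Each $\nabla\ell_i$ is $\beta$-Lipschitz.

**Assumption 3.3 (Bounded variance).** For all $\mathbf w$, $\mathbb E_i\|\nabla\ell_i(\mathbf w)-\nabla\mathcal L(\mathbf w)\|^2\le\sigma^2$.

Both assumptions hold in all our theorems. Jiang et al. (2023) state smoothness only for $\mathcal L$, but their proof applies it to batch losses. Section 4.4 shows that smoothness of $\mathcal L$ alone is insufficient.

**Theorem 3.4.** *Take $F,\gamma,\tau$ from a row of Table 1 that applies to the policy and the radius. Put $\epsilon=h(1+a)^2(1+8\tau)$. If $hT\ge1$ and $\epsilon<\gamma$, then*

$$
M_T\le F\,\frac{\sigma^2}{b}+\frac1{\gamma-\epsilon}\left(\frac{2\Delta}{\eta T}+\epsilon(1+F)\frac{\sigma^2}{b}\right).\tag{5}
$$

**Table 1:** The floor $F$ and the other constants in (5), where $a=\beta\rho$.

| Row | Policy | Radius | $F$ | $\gamma$ | $\tau$ |
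|---|---|---|---|---|---|
| 1 | $\zeta$-budgeted | $a<1$ | $\dfrac{\zeta a^2}{1-a^2}$ | $1-a^2$ | $0$ |
| 2 | $(\zeta,W)$-paced | $a\le1$, $a<1/\zeta$ | $\dfrac{\zeta a^2}{1-\zeta a^2}$ | $1-\zeta a^2$ | $W/\zeta$ |
| 3 | $(\zeta,W)$-paced | $1<a<1/\zeta$ | $\dfrac{\zeta(1-\zeta)a^2}{(1-\zeta a)^2}$ | $1-\zeta a$ | $W/\zeta$ |
| 4 | $(\zeta,W)$-paced and blind | $a<1/\zeta$ | $\dfrac{\zeta^2a^2}{1-\zeta^2a^2}$ | $1-\zeta^2a^2$ | $W$ |

The theorems are proved in Appendix A. Substituting the stepsize of (1) into rows 1 and 4 gives the following.

**Corollary 3.5.** *Let $\eta=1/(4\beta\sqrt T)$, $T\ge225$ and $a\le1/2$. Every $\zeta$-budgeted policy satisfies*

$$
M_T=O\Big(\frac{\beta\Delta+s^2}{\sqrt T}+\zeta a^2s^2\Big).
$$

*For blind $(\zeta,1)$-paced policies, $\zeta$ can be replaced by $\zeta^2$. The implied constants are absolute.*

Within $a\le1/2$, the rate $T^{-1/2}$ therefore persists up to $a=T^{-1/4}/\sqrt\zeta$ for every policy, and up to $a=T^{-1/4}/\zeta$ for random and periodic ones. In particular, the latter can take $T^{3/4}$ SAM steps at a constant radius without losing the rate.

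The next theorem shows that AE-SAM has the guarantee of a paced policy, at the cost of a logarithm in the vanishing term.

**Theorem 3.6.** *Run AE-SAM with $c_t\ge c$, where $1<c<(1-\delta)^{-1/2}$, and let $a<1/\zeta_c$. Then Theorem 3.4 holds with the constants of row 2 (if $a\le1$) or row 3 (if $a>1$), evaluated at $\zeta=\zeta_c$ and*

$$
W=2+\frac2\kappa\log\Big(1+\frac{KT^2}\kappa\Big),\qquad K=\frac{\sqrt2}{\delta\sqrt{1-\delta}}.
$$

With $\eta=1/(4\beta\sqrt T)$, this gives $M_T\le Fs^2+O(\log T/\sqrt T)$. With exact gradients, choosing $\eta$ so that $\epsilon=\gamma/2$ gives $M_T=O(\log T/T)$ for every $\rho<1/(\beta\zeta_c)$. For $\delta=0.9$ and $c=2$, this limit is about $4.85/\beta$. The full-batch result of Jiang et al. (2023, Theorem A.4) requires $\rho<0.5/\beta$.

## 4 Lower Bounds

**Setup.** In Sections 4.1 and 4.2, $\beta$ and $\rho$ are fixed and $T\to\infty$. The stepsize satisfies $hT\ge1$ and $h\log T\to0$, which includes the stepsize in (1).

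### 4.1 Exactness of the Floors

**Theorem 4.1.** *Fix a row of Table 1, $\sigma>0$ and $F'<F$. There are a one-dimensional problem with $b=1$, independent of $T$, and a policy in that class (with $W=0$ if paced) such that*

$$
\liminf_{T\to\infty}\ \min_{t<T}\mathbb EG_t^2\ge F's^2 .
$$

*The same holds for every finite $F'$ if $a\ge1$ in the budgeted class, or if $a\ge1/\zeta$ in either paced class. For row 2 and arbitrary $b$, it holds for every $F'<e^{-2\zeta}\zeta a^2$.*

Thus no floor in Table 1 can be lowered, and no class admits a larger radius. This remains so for the best-iterate criterion of (1).

### 4.2 AE-SAM

**Theorem 4.2.** *Run AE-SAM with a constant threshold $0<c<(1-\delta)^{-1/2}$.*

*(i) Let $a>1/\zeta_c$. For every large $T$, there is a one-dimensional problem with $\sigma=0$ and $\Delta\le4a^2/\beta$ on which $G_t^2\ge1/2$ for all $t<T$.*

*(ii) Let $a\le1$ and $\varepsilon>0$. For every sufficiently small $\zeta>0$, there is a problem with $b=1$ and $\sigma>0$ on which the expected SAM fraction is at most $\zeta+o(1)$ and*

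$$
\liminf_{T\to\infty}\ \min_{t<T}\mathbb EG_t^2\ge(1-\varepsilon)\zeta a^2\sigma^2 .
$$

Part (i), Theorem 3.6 and row 1 together identify $1/(\beta\zeta_c)$ as the critical radius of AE-SAM. By part (ii) and row 4, its floor can exceed that of SS-SAM by a factor of order $1/\zeta$ at the same budget.

This factor can be removed. Use the outcome of the test at the previous iteration, and skip any SAM step that would violate pacing. The resulting adaptive policy is covered by row 4.

### 4.3 Arbitrary Policies

**Theorem 4.3.** *Let $a\le1$ and $1/T\le h\le1/4$. For all $b$, $\sigma$ and $\Delta$, there is a convex problem with the following property. With probability at least $1-1/T$ over the batches, every sequence $\xi\in\{0,1\}^T$ gives*

$$
\frac1T\sum_{t<T}G_t^2\ge\frac{\Delta}{8\eta T}+\frac{3hs^2}{32}+\frac{a^2s^2}{8000}\Big(\hat\zeta-\frac2{hT}\Big)_+^2,\qquad\hat\zeta=\frac1T\sum_{t<T}\xi_t .
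$$

By Jensen's inequality, any policy with $\mathbb E\hat\zeta=\zeta\ge6/(hT)$ on this problem has

$$
M_T=\Omega\Big(\frac\Delta{\eta T}+hs^2+\zeta^2a^2s^2\Big).
$$

For $a\le1/2$, $W\le1$ and $h\le1/60$, row 4 matches this up to an absolute constant, at every batch size.

### 4.4 Comparison with the Earlier Bound

**Smoothness.** Let $\mathcal L$ be $\beta$-smooth and bounded below, with $\mathcal L'=\sigma$ on $[0,\infty)$. Take two equally likely samples $\ell_\pm=\mathcal L\pm\psi$, where $|\psi'|\le\sigma$ and

$$
\psi'(0)=\sigma/2,\qquad\psi'(\rho\sigma/2)=\sigma,\qquad\psi'(3\rho\sigma/2)=-\sigma .
$$

With $b=1$ and $w_0=0$, both SAM directions are zero. Hence SAM has $G_t=\sigma$ forever, however small $\rho$ is. Smoothness of $\mathcal L$ and bounded variance therefore do not imply (1).

**Batch dependence.** Take the instance of Theorem 4.1 for row 2 with $\zeta\le1/3$. Its realized SAM fraction tends to $\zeta$. Multiply all losses by $\rho T^{1/4}$, and divide the stepsize and the radius by the same number. The iterates, $a$ and $h$ are unchanged, and the radius becomes $T^{-1/4}$.

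After division by $\sigma^2$, the right side of (1) tends to $5\zeta a^2/(7-6\zeta)$. This is smaller than $\zeta a^2/(1-\zeta a^2)$, which the left side can approach. So the constant in (1) fails for batch-dependent policies, even under Assumption 3.2.

## 5 Conclusion

We determined the exact worst-case floors and critical radii of three classes of switching policies, and the critical radius of AE-SAM. Spreading the SAM steps evenly enlarges the admissible radius by the factor $1/\zeta$. Choosing them also without seeing the batch lowers the floor from order $\zeta$ to the optimal order $\zeta^2$.

Like (1), our results concern stationarity of the training loss under the unnormalized update. They do not rank policies by test accuracy. The exact floor of AE-SAM as a function of $c$, and its behavior at $a=1/\zeta_c$, remain open.

## A Proofs

Write $y_t=\|\mathbf g_t\|$, $M=M_T$, $\theta=h(1+a)$, and $\langle Z_t\rangle=\frac1T\sum_{t<T}\mathbb EZ_t$. Let $\mathbf d_t$ be the update direction in (2). The assumptions give

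$$
\|\mathbf d_t-\mathbf g_t\|\le a\xi_ty_t,\qquad|G_{t+1}-G_t|\le\theta y_t,\qquad\mathbb E_ty_t^2\le G_t^2+s^2 .\tag{6}
$$

By induction, all second moments are finite. In Theorems 3.4 and 3.6, we have $1/T\le\theta\le\epsilon<1$.

### A.1 Proof of Theorem 3.4

The first lemma uses the slow variation of $G_t$. The variables $D_t$ in it need not be adapted.

**Lemma A.1.** *Let $\varphi(u)$ be $u^2$ or $u\sqrt{u^2+s^2}$. If $1/T\le\theta\le1$ and $0\le D_t\le W$ for $0\le t\le T$, then*

$$
\langle(D_t-D_{t+1})\varphi(G_t)\rangle\le4W\theta(M+s^2).
$$

*Proof.* Put $\Lambda_t=\varphi(G_t)$. Summation by parts gives

$$
\sum_{t<T}(D_t-D_{t+1})\Lambda_t\le W\Big(\Lambda_0+\sum_{t=1}^{T-1}(\Lambda_t-\Lambda_{t-1})_+\Big)\le W\Big(\frac1T\sum_{t<T}\Lambda_t+\sum_{t=1}^{T-1}|\Lambda_t-\Lambda_{t-1}|\Big).
$$

The second inequality holds because $\Lambda_0$ exceeds any $\Lambda_t$ by at most the sum of the downward increments.

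We have $\varphi(u)\le u^2+s^2$ and $|\varphi'(u)|\le2\sqrt{u^2+s^2}$. By (6),

$$
\mathbb E_t|\Lambda_{t+1}-\Lambda_t|\le\mathbb E_t\Big[2\theta y_t\sqrt{G_t^2+s^2}+\theta^2y_t^2\Big]\le3\theta(G_t^2+s^2).
$$

Take expectations, divide by $T$, and use $1/T\le\theta$. ∎

The second lemma bounds the bias in two ways with the same quadratic form. Theorem 3.4 needs one of them, and Theorem 3.6 needs both.

**Lemma A.2.** *Take $\gamma$ and $F$ from row 2 or 3. There are a quadratic form $A$ and constants $0<\nu\le2/(a\zeta)$ and $m\ge1$ such that, for $\xi\in\{0,1\}$ and $G,y\ge0$,*

$$
2\xi Gy\le A(G,y)+\nu\min\big\{(\xi-\zeta)G^2,\ (\xi-\zeta)y^2/m\big\}.\tag{7}
$$

*Moreover, $a\langle A(G_t,y_t)\rangle\le(2-\gamma)M+\gamma Fs^2$.*

*Proof.* For $k\ge0$ and $\lambda>0$, set

$$
\nu=2k+\lambda,\qquad m=k^2+\zeta\lambda\nu=(1-\zeta)k^2+\zeta(k+\lambda)^2,\qquad A=\zeta\nu G^2+\frac{(y-kG)^2}\lambda .
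$$

Since $(k+\lambda\xi)^2=k^2+\xi\lambda\nu$, expanding the squares shows that

$$
A+\nu(\xi-\zeta)G^2-2\xi Gy=\frac{(y-(k+\lambda\xi)G)^2}\lambda,
$$

$$
A+\nu(\xi-\zeta)\frac{y^2}m-2\xi Gy=\frac{(mG-(k+\lambda\xi)y)^2}{\lambda m}.
$$

This proves (7). Next,

$$
\mathbb E_t(y_t-kG_t)^2\le\mathbb E_t\|\mathbf g_t-k\nabla\mathcal L(\mathbf w_t)\|^2\le(1-k)^2G_t^2+s^2,
$$

so

$$
a\langle A\rangle\le a\Big(\zeta\nu+\frac{(1-k)^2}\lambda\Big)M+\frac a\lambda s^2 .\tag{8}
$$

For row 2, take $k=0$ and $\lambda=1/(a\zeta)$. The right side of (8) is $(1+\zeta a^2)M+\zeta a^2s^2$, and $m=1/(\zeta a^2)\ge1$.

For row 3, take

$$
\lambda=\frac{1-a\zeta}{a\zeta(1-\zeta)},\qquad k=1-\zeta\lambda=\frac{a-1}{a(1-\zeta)}.
$$

Then $k+\lambda=1/(a\zeta)$ and $k+\zeta\lambda=1$. The coefficient of $M$ in (8) is $a\zeta(2k+\lambda+\zeta\lambda)=1+a\zeta$, and $a/\lambda=\gamma F$. By convexity, $m\ge(k+\zeta\lambda)^2=1$.

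In both cases, $\nu\le2(k+\lambda)=2/(a\zeta)$. ∎

*Proof of Theorem 3.4.* By smoothness and (6), on every trajectory,

$$
\mathcal L(\mathbf w_{t+1})\le\mathcal L(\mathbf w_t)-\eta\nabla\mathcal L(\mathbf w_t)^\top\mathbf g_t+\eta a\xi_tG_ty_t+\tfrac12\eta h(1+a)^2y_t^2 .
$$

The inner product does not involve $\xi_t$, and its conditional mean is $G_t^2$. Summing gives

$$
2M\le\frac{2\Delta}{\eta T}+2a\langle\xi_tG_ty_t\rangle+h(1+a)^2(M+s^2).
$$

It suffices to prove

$$
2a\langle\xi_tG_ty_t\rangle\le(2-\gamma)M+\gamma Fs^2+8\tau h(1+a)^2(M+s^2).\tag{9}
$$

Indeed, these two inequalities give $\gamma(M-Fs^2)\le2\Delta/(\eta T)+\epsilon(M+s^2)$, which rearranges to (5).

**Row 1.** Cauchy–Schwarz gives $\mathbb E_t[\xi_ty_t]\le\sqrt{p_t(G_t^2+s^2)}$. Hence

$$
2aG_t\mathbb E_t[\xi_ty_t]\le G_t^2+a^2p_t(G_t^2+s^2)\le(1+a^2)G_t^2+a^2p_ts^2 .
$$

Since $\langle p_t\rangle\le\zeta$, (9) follows.

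**Rows 2 and 3.** With $q$ from Definition 3.1, set

$$
D_t=\max_{t\le u\le T}\sum_{j=t}^{u-1}(q_j-\zeta).\tag{10}
$$

Then $D_T=0$ and $D_t=(q_t-\zeta+D_{t+1})_+$, so $q_t-\zeta\le D_t-D_{t+1}$. Pacing gives $0\le D_t\le W$. As $G_t$ is $\mathcal F_t$-measurable, Lemma A.1 yields

$$
\langle(\xi_t-\zeta)\varphi(G_t)\rangle=\langle(p_t-\zeta)\varphi(G_t)\rangle\le4W\theta(M+s^2).\tag{11}
$$

Apply Lemma A.2 with the first term in the minimum, and then (11) with $\varphi(u)=u^2$. The extra term is at most $8(W/\zeta)\theta(M+s^2)$, which proves (9).

**Row 4.** Let $\varphi(u)=u\sqrt{u^2+s^2}$. Blindness gives $\mathbb E_t[\xi_tG_ty_t]\le p_t\varphi(G_t)$. By (11),

$$
2a\langle\xi_tG_ty_t\rangle\le2a\zeta\langle\varphi(G_t)\rangle+8aW\theta(M+s^2).
$$

The inequality $2a\zeta\varphi(u)\le u^2+a^2\zeta^2(u^2+s^2)$ now gives (9). ∎

### A.2 Proof of Theorem 3.6

The idea is that a long run of SAM steps forces $x_t=y_t^2$ to be almost constant. We use the second bound in (7) during such runs, and the first bound elsewhere.

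Put $\zeta=\zeta_c$, $W_0=W-1\ge1$ and $X=\max_{t<T}x_t$. Define $D_t$ by (10) with $q=\xi$, and split it into

$$
D'_t=\min\{D_t,W_0\},\qquad D''_t=(D_t-W_0)_+ .
$$

Set $x_{-1}=r_{-1}=0$. Since $r_t=\delta(x_t-\mu_{t-1})$,

$$
x_t-x_{t-1}=r_t/\delta-r_{t-1}.\tag{12}
$$

**Claim 1: if $D_t>0$, then $v_{t-1}\le X^2e^{-\kappa D_t}$.** Let $u>t$ attain the maximum in (10). Then $\xi_{u-1}=1$, since otherwise removing the last term would increase the sum. Hence $\sqrt{v_{u-1}}\le r_{u-1}\le X$. Iterating (4) gives $v_{u-1}\ge e^{\kappa D_t}v_{t-1}$, which proves the claim.

**Claim 2: $\big|\sum_{t<T}(D''_t-D''_{t+1})x_t\big|\le X/T$.** We have $v_t\ge(1-\delta)(r_t^2+\delta r_{t-1}^2)$. By (12) and Cauchy–Schwarz, $|x_t-x_{t-1}|\le K\sqrt{v_t}$.

If $D''_t>0$, then $D_{t+1}\ge D_t-1>0$. Claim 1 at time $t+1$ gives

$$
D''_t|x_t-x_{t-1}|\le KXe^{-\kappa(W_0-1)/2}\,D''_te^{-\kappa D''_t/2}\le\frac{KX}\kappa e^{-\kappa(W_0-1)/2}\le\frac X{T^2}.
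$$

The sum in the claim equals $\sum_{t<T}D''_t(x_t-x_{t-1})$, because $D''_T=x_{-1}=0$. The claim follows.

**Combining the two bounds.** Both $D'_t$ and $D''_t$ are nondecreasing functions of $D_t$. So $D'_t-D'_{t+1}$ and $D''_t-D''_{t+1}$ never have opposite signs, and their sum is $D_t-D_{t+1}$. Therefore

$$
(D'_t-D'_{t+1})G_t^2+(D''_t-D''_{t+1})x_t/m\tag{13}
$$

is a convex combination of $(D_t-D_{t+1})G_t^2$ and $(D_t-D_{t+1})x_t/m$. Since $\xi_t-\zeta\le D_t-D_{t+1}$, the minimum in (7) is at most (13).

By Lemma A.1, the first term of (13) has average at most $4W_0\theta(M+s^2)$. By Claim 2, $m\ge1$ and $\mathbb EX\le T(M+s^2)$, the second has average at most $(M+s^2)/T\le\theta(M+s^2)$. Lemma A.2 now gives

$$
2a\langle\xi_tG_ty_t\rangle\le(2-\gamma)M+\gamma Fs^2+\frac2\zeta(4W_0+1)\theta(M+s^2).
$$

This implies (9) with $\tau=W/\zeta$, and hence (5). ∎

### A.3 Proof of Theorem 4.1

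**Lemma A.3.** *Let $0<a'<a$. Let $Z$ be a finitely supported real random variable with mean $G$ and variance at most $\sigma^2$. Let $Y_t$ be the mean of $b$ fresh independent copies of $Z$, and let $d$ be the least gap in $\operatorname{supp}Y_t\cup\{0\}$. Fix $0<R\le(a-a')d/(4+2a)$.*

*There is a one-dimensional problem with the following property. Whenever $u_t=\beta w_t$ lies in $[-R,R]$, we have $\mathcal L'(w_t)=G+u_t$ and $g_t=Y_t+u_t$. Unless $Y_t=0$ and $\xi_t=1$, we then also have*

$$
u_{t+1}=(1-h)u_t-h\,(Y_t-a'\xi_t|Y_t|).\tag{14}
$$

*Proof.* For $|\beta w|\le R$ and nonzero $y\in\operatorname{supp}Y_t$, prescribe

$$
\mathcal L'(w)=G+\beta w,\qquad\mathcal L'\big(\rho y+(1+a)w\big)=G-a'|y|+\beta w .
$$

Each piece is $\beta$-Lipschitz. Consider adjacent pieces whose values of $y$ differ by $d'\ge d$, counting the first piece as $y=0$. Their domains are at distance at least $(ad'-2(1+a)R)/\beta$. Their values differ by at most $a'd'+2R\le ad'-2(1+a)R$. Linear interpolation is therefore $\beta$-Lipschitz.

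Outside the pieces, bring $\mathcal L'$ to zero with slope $\pm\beta$ and keep it there, so that $\Delta<\infty$. Use the sample losses $\mathcal L(w)+(Z-G)w$, which satisfy both assumptions. The perturbed point is $\rho Y_t+(1+a)w_t$. For $Y_t\ne0$, the batch gradient there is $Y_t-a'|Y_t|+u_t$, which gives (14). ∎

We also need a concentration bound. Fix $n_0$, and let $U_j$ be uniformly bounded. Suppose each $U_j$ depends only on the terms $j-n_0,\dots,j$ of an independent sequence. Then, as $h\log T\to0$,

$$
\max_{t\le T}\Big|h\sum_{j<t}(1-h)^{t-1-j}(U_j-\mathbb EU_j)\Big|\to0\quad\text{in probability}.\tag{15}
$$

To see this, split the sum by the residue of $j$ modulo $n_0+1$. Each part has independent terms, and its squared weights sum to at most $h$. By Hoeffding's inequality and a union bound, any fixed level is exceeded with probability $O(Te^{-C/h})$ for some $C>0$.

*Proof of Theorem 4.1.* Start at $w_0=0$. Suppose the pairs $(Y_t,\xi_t)$ are i.i.d., that $\xi_t=0$ when $Y_t=0$, and that

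$$
G=a'\,\mathbb E[\xi_t|Y_t|].\tag{16}
$$

Apply (15) to the centered variables $U_t=Y_t-a'\xi_t|Y_t|$. Induction on (14) shows that, with probability tending to one, $u_t$ never leaves $[-R,R]$ and $\max_t|u_t|=o(1)$. Hence $\liminf_T\min_t\mathbb EG_t^2\ge G^2$.

For $b=1$, use the following laws, with $a'<a$ in the radius range of the row. Each has $G=a'\zeta y$, $p_t=\zeta$, and satisfies (16).

| Row | Law of $Y_t$ | SAM is used | Variance |
|---|---|---|---|
| 2 | $\pm y$ with probability $\zeta(1\pm a')/2$, otherwise $0$ | if $Y_t\neq0$ | $\zeta(1-\zeta a'^2)y^2$ |
| 3 | $y$ with probability $\zeta$, otherwise $\frac{(a'-1)\zeta}{1-\zeta}y$ | if $Y_t=y$ | $\frac{\zeta(1-\zeta a')^2}{1-\zeta}y^2$ |
| 4 | $\pm y$ with probability $(1\pm\zeta a')/2$ | independently, with probability $\zeta$ | $(1-\zeta^2a'^2)y^2$ |

Choose $y>0$ so that the variance is $\sigma^2$. Then $G^2/\sigma^2$ equals the entry $F$ of Table 1 evaluated at $a'$. If $\zeta$ and $a'$ are rational, these laws come from unweighted training sets with repeated samples.

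For row 1, use the row 4 problem with $\zeta$ replaced by $1$. The policy tosses one coin at the start. It uses SAM throughout with probability $\zeta$, and ERM throughout otherwise. The first event alone contributes $\zeta a'^2\sigma^2/(1-a'^2)$.

Taking $a'$ close to $a$ proves the first assertion. Each floor tends to infinity as $a'$ increases to the critical value, which proves the second.

For general $b$ in row 2, let $Z=\pm y$ with probability $\zeta(1\pm\pi)/(2b)$ and $Z=0$ otherwise, where $\zeta y^2/b=\sigma^2$. Use SAM when $Y_t\ne0$, an event of probability at most $\zeta$. The quantity $G-a'\mathbb E|Y_t|$ is negative at $\pi=0$ and positive at $\pi=1$, so (16) holds for some $\pi$. Counting only batches with exactly one nonzero sample gives

$$
G\ge a'\frac yb\,\zeta(1-\zeta/b)^{b-1}\ge a'e^{-\zeta}\sqrt\zeta\,s .
$$

Taking $a'$ close to $a$ proves the last assertion. ∎

### A.4 Proof of Theorem 4.2

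**Part (i).** We first choose the gradient norms, then the iterates, and finally the loss.

*Gradient norms.* Choose a rational $\zeta'=i/n$ with $1/a<\zeta'<\zeta_c$. Let $\bar\xi_t$ be an $n$-periodic binary sequence with $i$ ones per period. Put $\kappa'=\log(1/\delta)/\zeta'>\kappa$, and define $c'>c$ by $1-(1-\delta)c'^2=e^{-\kappa'}$. The sequences

$$
\bar v_t=\exp\Big(\kappa'\sum_{j=0}^t(\bar\xi_j-\zeta')\Big),\qquad\bar r_t=c'\bar\xi_t\sqrt{\bar v_t}
$$

are periodic. With $\bar v_{-1}=1$, they satisfy $\bar v_t=\delta\bar v_{t-1}+(1-\delta)\bar r_t^2$.

For $t\ge0$, set $r_t=\delta^{t+1}+T^{-4}\bar r_t$ and define $x_t$ by (12). Then $x_t=1+O(T^{-3})$ uniformly for $0\le t<T$. On the inputs $x_t$, rule (3) produces exactly these residuals $r_t$, and

$$
v_t=T^{-8}\bar v_t+O\big((t+1)\delta^t\big).
$$

So there is $t_0=O(\log T)$ such that $r_t/\sqrt{v_t}=c'\bar\xi_t+o(1)$ uniformly for $t\ge t_0$. Since $0<c<c'$, the decisions of (3) satisfy $\xi_t=\bar\xi_t$ for $t\ge t_0$.

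*Iterates.* Let $Q=1/\zeta'-1+1/(2iT)$ and $w_0=0$. Put $w_{t+1}=w_t+\eta Q$ if $\xi_t=1$, and $w_{t+1}=w_t-\eta\sqrt{x_t}$ otherwise. With $N_t=\sum_{j<t}\xi_j$,

$$
\frac{w_t}\eta=\frac1i\Big(nN_t-it+\frac{N_t}{2T}\Big)+O(T^{-2}).
$$

As $N_t=\zeta't+O(\log T)$, we have $\max_t|w_t|=O(\eta\log T)=o(1)$.

Let $t<t'<T$. If $N_t=N_{t'}$, the two brackets differ by a nonzero integer. Otherwise they differ by an integer plus a number in $[1/(2T),1/2]$. For large $T$, it follows that

$$
|w_t-w_{t'}|\ge\frac\eta{4iT}\ge\frac1{4i\beta T^2}.\tag{17}
$$

*Loss.* For $t<T$, prescribe

$$
\mathcal L'(w_t)=\sqrt{x_t},\qquad\mathcal L'(w_t+\rho\sqrt{x_t})=-Q .
$$

In the first group, the values differ by $O(T^{-3})$ and the points satisfy (17). In the second group, the values are equal. The two groups are at distance $\rho-o(1)$, and their values differ by $1/\zeta'+o(1)$, where $1/\zeta'<\beta\rho$. The prescription is therefore $\beta$-Lipschitz for large $T$.

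Interpolate linearly, and bring $\mathcal L'$ to zero outside with slope $\pm\beta$. Then $|\mathcal L'|\le a$ and its support has length at most $4a/\beta$, so $\Delta\le4a^2/\beta$. By induction, AE-SAM with exact gradients generates the chosen iterates. Hence $G_t^2=x_t\ge1/2$.

**Part (ii).** Fix $a'<a$ and use the row 2 law from Appendix A.3 with $y=1$. Then $G=a'\zeta$, $\sigma^2=\zeta(1-\zeta a'^2)\le\zeta$ and $d=1$. Call $t$ a *spike* if $Y_t\ne0$. We choose $R$ small and $n_0$ large, both independent of $\zeta$. The following claims hold as long as $u_t$ has stayed in $[-R,R]$.

**Claim 1: SAM is used only at spikes.** We show by induction that $x_t\le\mu_{t-1}$ at every non-spike $t$. This gives $r_t\le0<c\sqrt{v_t}$.

If $t=0$, both sides are zero. If $t-1$ is a spike, then $\mu_{t-1}\ge(1-\delta)(1-R)^2\ge R^2\ge x_t$ for small $R$. Otherwise, the induction hypothesis gives $u_t=(1-h)u_{t-1}$ and $r_{t-1}\le0$, so $x_t\le x_{t-1}\le\mu_{t-1}$.

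**Claim 2: SAM is used at each spike preceded by $n_0$ non-spikes.** We always have $x_j,\mu_j\le4$ and $v_j\le16$. At the $k$-th of these non-spikes, $|r_j|\le\mu_j\le R^2+4\delta^k$. So just before the spike,

$$
\mu_{t-1}\le R^2+4\delta^{n_0},\qquad v_{t-1}=O(R^4+\delta^{n_0}),
$$

with a constant depending only on $\delta$. For small $R$ and large $n_0$, this gives $r_t\ge\delta/2$ and $(1-(1-\delta)c^2)r_t^2\ge c^2\delta v_{t-1}$. That is the SAM condition in (3).

By Claim 1, (14) holds and can be written as

$$
u_{t+1}=(1-h)u_t-h(Y_t-a'|Y_t|)-ha'(1-\xi_t)|Y_t| .
$$

Let $J_t$ indicate that $t$ is a spike and that either $t<n_0$ or one of the preceding $n_0$ steps is a spike. By Claim 2, $0\le(1-\xi_t)|Y_t|\le J_t$. Also, $\mathbb EJ_t\le n_0\zeta^2$ for $t\ge n_0$.

Take $\zeta$ so small that $n_0\zeta<R$. Apply (15) to $J_t$ and to the centered variables $Y_t-a'|Y_t|$. With probability tending to one, induction gives $|u_t|\le a'n_0\zeta^2+o(1)<R$ for all $t<T$. By Claim 1, the expected SAM fraction is at most $\zeta+o(1)$. Moreover,

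$$
\liminf_{T\to\infty}\ \min_{t<T}\mathbb EG_t^2\ge a'^2\zeta^2(1-n_0\zeta)^2\ge(1-n_0\zeta)^2\zeta a'^2\sigma^2 .
$$

Choose $a'$ close to $a$, and then $\zeta$ small. ∎

### A.5 Proof of Theorem 4.3

As in Drori and Shamir (2020), we place the noise in fresh orthogonal directions. Let $n=b^2T^3$ and $\mathbf w=(u,\mathbf p,\mathbf q)\in\mathbb R\times\mathbb R^n\times\mathbb R^{n+1}$. The coordinates of $\mathbf q$ are indexed from $0$. With $\alpha=1/(4\eta T)\le\beta$, define

$$
\mathcal L(\mathbf w)=\frac\alpha2u^2+\frac\beta2\|\mathbf p\|^2+\Phi(\mathbf q),\qquad\Phi(\mathbf q)=\frac\beta3\|\mathbf q\|^2+\frac\beta9q^{(0)}\|\mathbf q\| .
$$

The function $q^{(0)}\|\mathbf q\|$ is continuously differentiable, and its Hessian has norm at most $3$ away from the origin. So $\Phi$ is $\beta$-smooth and $\beta/3$-strongly convex, with minimizer $\mathbf 0$.

The $2n$ sample losses are $\mathcal L\pm\sigma(p^{(j)}+q^{(j)})/\sqrt2$ for $1\le j\le n$. Start from $(\sqrt{2\Delta/\alpha},\mathbf 0,\mathbf 0)$. Both assumptions hold, and the initial gap is $\Delta$.

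With probability at least $1-(bT)^2/n=1-1/T$, no index $j$ is drawn twice. Work on this event and fix any sequence $\xi$. In each of the last two blocks, the batch noise $\mathbf z_t$ has norm $s/\sqrt2$. Update (2) acts separately on the three blocks, and their squared gradient norms add.

**First block.** Each step multiplies $u$ by $1-\eta\alpha(1+\xi_t\rho\alpha)\ge1-1/(2T)$. Hence $u_t\ge u_0/2$, and $(\alpha u_t)^2\ge\Delta/(8\eta T)$.

**Second block.** The update is $\mathbf p_{t+1}=\mathbf p_t-\eta(1+a\xi_t)(\beta\mathbf p_t+\mathbf z_t)$, where $\mathbf z_t\perp\mathbf p_t$. Thus

$$
\|\mathbf p_{t+1}\|^2\ge(1-4h)\|\mathbf p_t\|^2+\eta^2s^2/2 .
$$

It follows that $\beta^2\|\mathbf p_t\|^2\ge\frac{hs^2}8\big(1-(1-4h)^t\big)$. The time average is at least $\frac{hs^2}8\big(1-\frac1{4hT}\big)\ge\frac{3hs^2}{32}$.

**Third block.** Put $H_t=\|\nabla\Phi(\mathbf q_t)\|$, so that $\beta\|\mathbf q_t\|\le3H_t$. Coordinate $0$ has no noise, and $\partial_0\Phi(\rho\mathbf z_t)=a\|\mathbf z_t\|/9$. By smoothness and $a\le1$,

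$$
\frac{q_t^{(0)}-q_{t+1}^{(0)}}\eta=\partial_0\Phi\big(\xi_t\rho\mathbf z_t+\mathbf q_t+\xi_t\rho\nabla\Phi(\mathbf q_t)\big)\ge\frac{as}{9\sqrt2}\xi_t-4H_t .
$$

Summing over $t<j$ and using $|q_j^{(0)}|\le3H_j/\beta$ gives

$$
\frac{as}{9\sqrt2}\sum_{t<j}\xi_t\le4\sum_{t<j}H_t+\frac{3H_j}h .
$$

Let $J=\lceil1/h\rceil$, so that $J\le\min\{T,2/h\}$. Averaging over $j=T-J,\dots,T-1$ yields

$$
\frac{as}{9\sqrt2}(T\hat\zeta-J)\le7\sum_{t<T}H_t .
$$

By Cauchy–Schwarz and $(63\sqrt2)^2<8000$,

$$
\frac1T\sum_{t<T}H_t^2\ge\frac{a^2s^2}{8000}\Big(\hat\zeta-\frac2{hT}\Big)_+^2 .
$$

Adding the three blocks proves the theorem. ∎
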